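# Sharp Limits on the Value of Auxiliary Information in Nonparametric Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auxiliary variable $Z$, recorded in the training data but unavailable at prediction time, can speed up the estimation of $E(Y|U)$. We determine how large the gain can be against the best estimator that never sees $Z$, in mean squared error averaged over $U$. Consider any model with a bounded regression function, sub-Gaussian errors, and bounded Kullback–Leibler information in $Z$ per subject. We show that a rate $n^{-a}$ with $Z$ implies the rate $n^{-a/(1+a)}$ without it. At smoothness $m$, therefore, $Z$ removes at most $2m$ dimensions. For $0<a<1$, every pair of exponents allowed by this bound occurs in a single-index model.

A stronger limit holds for longitudinal models with a fixed number of visits and bounded Hölder transition densities. Suppose each transition depends on $d$ functions of $U$ and on a summary of the past that is nondegenerate in the latest visit. Then the rate $n^{-2m/(2m+d)}+n^{-1/2}$ is attainable, up to logarithms, with no intermediate visit recorded, whatever the dimension of the summaries. Finally, for a periodic longitudinal model with uniform covariates, we find the minimax exponent for every choice of recorded visits. This shows that the term $n^{-1/2}$ and the threshold $d=2m$ are sharp.

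## 1 Introduction

Predicting an outcome $Y$ from covariates $U$ requires an estimate of $\psi(u)=E(Y|U=u)$. Training data often contain a further variable $Z$ that will be missing for future subjects, such as the outcomes at intermediate visits of a longitudinal study. Recording $Z$ has a cost, so one would like to know how much it can improve prediction. We measure the error of an estimator $\hat\psi$ by its prediction risk
$$R(\hat\psi,P)=E\{\hat\psi(U)-\psi(U)\}^2,$$
where $P$ is the law of $(U,Z,Y)$ and $U$ is independent of the training data. For a model $\mathcal P$, let $R_n^Z$ be the minimax risk based on $n$ complete records. Let $R_n$ be the minimax risk based on $n$ pairs $(U_i,Y_i)$.

Several methods for using $Z$ have been proposed. Chen (1996) showed that a two-stage smoother can reduce the asymptotic error of kernel regression. Chiaromonte et al. (2002) and Hung et al. (2016) brought $Z$ into sufficient dimension reduction. Our starting point is Xie and Shao (2018), who reduce dimension in both layers of
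$$E(Y|U)=E\{E(Y|Z,U)\mid U\}.$$
They report a pointwise rate $n^{-m/(2m+d_1)}$, where $m$ is the kernel order and $d_1$ is the dimension of the outer regression. Their benchmark is kernel regression on the central subspace, whose dimension $d_0$ can be arbitrarily larger than $d_1$. A related acceleration appears in Delaigle et al. (2007).

In machine learning $Z$ is called privileged information (Vapnik and Vashist, 2009). Pechyony and Vapnik (2010) gave an example in which it improves the rate of empirical risk minimization from $n^{-1/2}$ to $n^{-1}$, and Sharoni and Sabato (2023) studied the limitations of that algorithm. Karlsson et al. (2022), Jung and Johansson (2022) and Xia and Wainwright (2024) proved gains for particular procedures. Bokov et al. (2026) compared PAC-Bayesian risk bounds with and without $Z$. These works compare specific procedures or bounds. We know of no earlier general limit on how far $R_n^Z$ can fall below $R_n$.

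This paper gives such limits and shows that they are attained. The regression function is bounded and the errors are sub-Gaussian throughout.

Our first result makes no structural assumption. Suppose only that $Z$ carries a bounded amount of Kullback–Leibler information per subject. If $R_n^Z\asymp n^{-a}$ and $R_n\asymp n^{-b}$, then
$$\frac a{1+a}\le b\le a. \tag{1}$$
For $0<a<1$, every pair satisfying (1) occurs in a model with $E(Y|Z,U)=g(Z+U)$. When $a=2m/(2m+d_1)$, the left side of (1) is the usual exponent in dimension $d_1+2m$. Observing $Z$ is thus worth at most $2m$ dimensions, however large $d_0$ is. Any further improvement over the kernel benchmark comes from the structure of the model and is available without $Z$.

Our second result concerns longitudinal models with bounded Hölder transition densities. Each transition depends on $d$ functions of $U$ and on a summary of the past that is nondegenerate in the latest visit. These reductions may be nonlinear and may involve unknown finite-dimensional parameters. We show that
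$$R_n\lesssim n^{-2m/(2m+d)}+n^{-1/2}$$
up to logarithms. The first term is unavoidable even with $Z$, provided the $d$ functions can vary freely. In these models, therefore, recording the visits cannot improve the exponent when $d\ge2m$.

Our third result gives the exact exponent for every recording schedule in a periodic model of this kind with uniform covariates. The exponent depends on the schedule only through whether the longest run of unrecorded visits has length zero, one, or at least two. For each $d<2m$, the exponent with no visits recorded tends to $1/2$ as the dimension of the visits grows. With all visits recorded it remains $2m/(2m+d)$.

The idea behind (1) is to run the given estimator on every possible value of the missing $Z$ data, and to combine the results using further pairs. The combination rule is the progressive mixture (Yang and Barron, 1999; Catoni, 2004; Audibert, 2009). Running a learner on all possible labels is a device of Hopkins et al. (2022). For the longitudinal result, we group the odd and the even transitions, so that $\psi(u)$ becomes a bilinear form of bounded operator norm. A matrix Gaussian inequality then bounds the size of the class of regression functions. This use of matrix inequalities comes from the theory of two-query locally decodable codes (Kerenidis and de Wolf, 2004; Briët and Gopi, 2020).

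Section 2 constructs two estimators and gives three examples. Section 3 states the assumptions and theorems. Proofs are in the Appendix.

## 2 Methodology

All variables take values in standard Borel spaces. Throughout, $0\le\psi\le1$ and, for a known $\sigma\ge1/2$,
$$E[\exp\{\lambda(Y-\psi(U))\}\mid U]\le\exp(\lambda^2\sigma^2/2)\quad\text{for all real }\lambda. \tag{2}$$
This covers outcomes in $[0,1]$. It also covers $Y=g(Z,U)+\varepsilon$ with $0\le g\le1$ and an independent normal error of bounded variance. Estimators are truncated to $[0,1]$.

Let $\{f_\theta\}$ be a jointly measurable family of $[0,1]$-valued functions, and let $\pi$ be a prior. Given pairs $(u_l,y_l)$, define
$$\pi_i(d\theta)\propto\exp\Big[-\frac1{4\sigma^2}\sum_{l<i}\{y_l-f_\theta(u_l)\}^2\Big]\pi(d\theta),\qquad \hat f_i=\int f_\theta\,\pi_i(d\theta). \tag{3}$$
The following is a version of the standard progressive mixture bound.

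**Lemma 1.** *Fix $u_1,\dots,u_M$, and draw $y_i$ independently from the law of $Y$ given $U=u_i$. For every fixed probability measure $\rho$,*
$$\sum_{i=1}^ME\{\hat f_i(u_i)-\psi(u_i)\}^2\le2\int\sum_{i=1}^M\{f_\theta(u_i)-\psi(u_i)\}^2\rho(d\theta)+8\sigma^2\,\mathrm{KL}(\rho\|\pi).$$

Our first estimator removes $Z$ from an arbitrary estimator $\hat\psi$ designed for $n$ complete records. Fix a reference conditional distribution $\nu(dz|u,y)$, and take $n+N$ pairs. For $\theta=(z_1,\dots,z_n)$, let $f_\theta$ be the output of $\hat\psi$ on the records $(U_i,z_i,Y_i)$, $i\le n$. Apply (3) to the remaining $N$ pairs with prior $\pi=\prod_{i\le n}\nu(\cdot|U_i,Y_i)$, and put
$$\tilde\psi_1=\frac1N\sum_{i=1}^N\hat f_i .$$

Our second estimator is for longitudinal data. Let $T\ge2$ and $Z=(Z_1,\dots,Z_{T-1})$, with $Z_t\in[0,1]^{r_t}$. Consider reductions
$$V_t=\phi_t(Z_1,\dots,Z_t,U;\vartheta)\in[0,1]^{q_t},\qquad S_t=\chi_t(U;\vartheta)\in[0,1]^d .$$
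Here $q_t\ge1$, the maps $\phi_t$ and $\chi_t$ are known and measurable, and $\vartheta$ is unknown. The model is
$$Z_t\mid U,Z_1,\dots,Z_{t-1}\ \text{ has density }\ p_t(\cdot,V_{t-1},S_t),\qquad E(Y|U,Z)=p_T(V_{T-1},S_T)\in[0,1]. \tag{4}$$
The functions $p_1,\dots,p_T$ and the law of $U$ are unknown. Each $V_t$ may depend on the whole history, so the visits need not form a Markov chain. Omitting the arguments $v_0$ and $z_T$, we have
$$\psi(u)=\int\prod_{t=1}^Tp_t(z_t,v_{t-1},s_t)\,dz. \tag{5}$$

Let $\Psi$ be the class of functions (5) allowed by Assumption 2 below, and set
$$\epsilon_n^2=(\log n)^{2T}\{n^{-2m/(2m+d)}+n^{-1/2}\}.$$
To predict at $u$, choose a smallest $\epsilon_n$-net of $\Psi$ in the empirical $L^2$ norm of $U_1,\dots,U_n,u$, by a rule symmetric in these points. Apply (3) to the $n$ pairs with the uniform prior on the net, and put
$$\tilde\psi_2(u)=\frac1{n+1}\sum_{i=1}^{n+1}\hat f_i(u).$$
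Aggregation based on empirical nets is also used by Rakhlin et al. (2017). Neither $\tilde\psi_1$ nor $\tilde\psi_2$ uses $Z$. They serve to establish statistical limits, and we make no claim of computational efficiency.

In the examples, $\mathcal H^m(A)$ denotes a Hölder ball with $A\ge2$. Its members have derivatives up to order $\lceil m\rceil-1$ bounded by $A$. Their derivatives of that order are Hölder continuous with exponent $m-\lceil m\rceil+1$ and constant $A$. We write $\mathbb T=\mathbb R/\mathbb Z$.

**Example 1.** Xie and Shao (2018) assume that $E(Y|Z,U)$ is a function of a $\bar d$-dimensional index $C_z^TZ+C_u^TU$. They also assume that the law of $C_z^TZ$ given $U$ depends only on the $d_1$-dimensional vector $S_1=C^TU$.

Let $r\ge1$ be the rank of $C_z$. An invertible linear change of coordinates turns the index into $(Z_1+M^TU,S_2)$. Here $Z_1$ is an $r$-dimensional linear function of $Z$, and $S_2$ is a $(\bar d-r)$-dimensional linear function of $U$. Suppose the variables and matrices are bounded and $Z_1$ has a conditional density. After rescaling, and padding the shorter of $S_1,S_2$ with zeros, this is model (4) with
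$$T=2,\qquad V_1=Z_1+M^TU,\qquad d=\max(d_1,\bar d-r).$$
The matrix entries form $\vartheta$. The dimension $d_0$ can be as large as $d_1+\bar d$.

**Example 2.** Let $U$ be uniform on $\mathbb T$. Let $Z$ be independent of $U$, with the gamma distribution of known shape $\beta\in[0,1/2)$ and unit scale. Shape zero means $Z=0$. Given $(Z,U)$, let $Y$ be Bernoulli with mean $g(Z+U)$, where $g\in\mathcal H^m(A)$ is unknown and has period one. We also allow $m=0$, meaning that $g$ is any measurable periodic function with values in $[0,1]$.

**Example 3.** Let $r\ge1$, $d\ge0$ and $m>0$. Let $U=(W_1,\dots,W_{T-1},S_1,\dots,S_T)$ be uniform, with $W_t\in\mathbb T^r$ and $S_t\in\mathbb T^d$. In (4), take $Z_t\in\mathbb T^r$, $V_t=Z_t+W_t$ and a binary $Y$. Each $p_t$ is periodic and belongs to $\mathcal H^m(A)$ as a function of all its arguments.

For $O\subseteq\{1,\dots,T-1\}$, let $R_n^O$ be the minimax risk when each training record consists of $U$, $Y$ and $(Z_t)_{t\in O}$.

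## 3 Asymptotic Properties

Below, $c$ and $C$ are positive constants. They may depend on the fixed parameters of the model, including $T$ and all dimensions, but not on the sample size. Define
$$\kappa(P)=E\,\mathrm{KL}\{P_{Z|U,Y}\,\|\,\nu(\cdot|U,Y)\}.$$

**Assumption 1.** For some choice of $\nu$, $\ \bar\kappa=\sup_{P\in\mathcal P}\kappa(P)<\infty$.

If $Z$ takes $K$ values, the uniform $\nu$ gives $\bar\kappa\le\log K$. If $Z$ given $U$ has density at most $A$ with respect to a known conditional distribution, then $\kappa(P)\le\log A+I(Z;Y|U)$. The mutual information is at most $\log2$ for binary $Y$. It is at most $1/\{8\,\mathrm{Var}(\varepsilon)\}$ in the normal error model of Section 2. Some restriction is necessary, since the digits of an unrestricted real $Z$ could encode all of $\psi$.

**Assumption 2.** Model (4) holds, and the following conditions are satisfied for some $m>0$, $0<\gamma\le\min(m,1)$ and $A\ge2$.

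(i) Each $p_t$ belongs to $\mathcal H^m(A)$ as a function of $s$, for every $(z,v)$. It is also Hölder continuous in all its arguments, with exponent $\gamma$ and constant $A$.

(ii) For all $\vartheta,u,z_1,\dots,z_{t-1}$, the image of the uniform distribution under $z_t\mapsto\phi_t(z_1,\dots,z_t,u;\vartheta)$ has density at most $A$.

(iii) The parameter $\vartheta$ lies in a bounded subset of a Euclidean space. The maps $\phi_t$ and $\chi_t$ are Lipschitz in $\vartheta$ with constant $A$.

Condition (ii) says that each visit adds fresh variation to the summary carried forward. Conditions (ii) and (iii) hold in Examples 1 and 3 for a suitable $A$.

**Theorem 1.** *For every estimator $\hat\psi$ based on $n$ complete records, every $N\ge1$, and every $P$ with $0\le\psi\le1$ satisfying (2),*
$$R(\tilde\psi_1,P)\le2R(\hat\psi,P)+8\sigma^2\kappa(P)\,\frac nN .$$
*Consequently, under Assumption 1,*
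$$R_{n+N}\le2R_n^Z+8\sigma^2\bar\kappa\,n/N .$$
*In particular, for any $a>0$, $R_n^Z=O(n^{-a})$ implies $R_n=O(n^{-a/(1+a)})$.*

Thus, if $n$ complete records achieve risk $\delta\le1$, then $O(n/\delta)$ pairs achieve risk $3\delta$. Whenever $\delta\ge1/n$, this is $O(n^2)$ pairs. The improvement from $n^{-1/2}$ to $n^{-1}$ is therefore the largest possible one ending at the parametric rate.

The next theorem shows that, for $0<a<1$, there is no constraint on the two exponents other than (1).

**Theorem 2.** *Example 2 satisfies Assumption 1 with $\bar\kappa\le\log2$. If $m+\beta>0$, then*
$$R_n^Z\asymp n^{-2(m+\beta)/(2m+1)},\qquad R_n\asymp n^{-2(m+\beta)/(2m+2\beta+1)} .$$
*Every pair $(a,b)$ with $0<a<1$ satisfying (1) is obtained for some $(m,\beta)$. The case $m=0$ gives $b=a/(1+a)$.*

The gains in Example 2 rely on the gamma density being unbounded. Under Assumption 2 the densities are bounded, and a stronger limit applies.

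**Theorem 3.** *Let $\mathcal P$ consist of all laws satisfying (2) and Assumption 2 for given maps $\phi_t,\chi_t$.*

*(i) For $n\ge2$, whatever the law of $U$,*
$$R_n\le\sup_{P\in\mathcal P}R(\tilde\psi_2,P)\le C(\log n)^{2T}\{n^{-2m/(2m+d)}+n^{-1/2}\}.$$

*(ii) Let $d\ge1$. Suppose that, for some $\vartheta$ and some law of $U$, one of the following holds:*

- *$S_T$ is uniform on $[0,1]^d$;*
- *$T=2$, $S_1$ is uniform on $[0,1]^d$, and $V_1$ is a linear function of $Z_1$ plus a function of $U$.*

*Then $R_n^Z\ge c\,n^{-2m/(2m+d)}$. If also $d\ge2m$, then*
$$R_n^Z\le R_n\le C(\log n)^{2T}R_n^Z .$$

The dimensions of the visits and their summaries enter only the constant in (i). In Example 1, the exponent attained without $Z$ therefore does not deteriorate as $d_0$ grows with $d$ fixed. Part (ii) shows that $\bar d-r$, as well as $d_1$, limits the prediction risk in that example.

For the last theorem, let $k(O)$ be the length of the longest run of consecutive visits outside $O$, capped at 2. Put
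$$a_k=\frac{2(k+1)m+kr}{2(k+1)m+2kr+d},\qquad k=0,1,2 .$$

**Theorem 4.** *In Example 3, let $a=\min\{a_0,a_{k(O)}\}$. For every schedule $O$ and all large $n$,*
$$c\,n^{-a}(\log n)^{-3}\le R_n^O\le C\,n^{-a}(\log n)^4 .$$
*If $d(2m+r)<2mr$, then $a_0>a_1>a_2$. Otherwise $a=a_0$ for every schedule.*

With all visits recorded, the exponent is $a_0=2m/(2m+d)$, even when $r$ is far larger than $m$. If $d<2m$ and any visit is omitted, the exponent tends to $1/2$ as $r\to\infty$. Hence the term $n^{-1/2}$ in Theorem 3 cannot be replaced by a faster power that is valid for all $r$. Moreover, recording improves the exponent in some model for every $d<2m$.

As an illustration, $m=2$, $d=1$ and $r=10$ give $a_0=0.80$, $a_1\approx0.62$ and $a_2\approx0.60$. Omitting a single visit forfeits most of the gain in the exponent.

All four theorems concern risk averaged over $U$. They do not limit the gain at one fixed covariate value. When $d<2m$, Theorem 3 gives only bounds, and we have determined the exact longitudinal exponents only in Example 3.

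## Appendix

We use the following standard facts. Here $\|\cdot\|$ is the $L^2$ norm for functions and the operator norm for matrices. The $G_i$ are independent standard normal variables, and $\langle x\rangle=\max(1,|x|_\infty)$.

**(F1)** Suppose $K\ge3$ laws share the distribution of $U$ and have regression functions at mutual distances at least $\delta$. If the divergences between their sample distributions are at most $(\log K)/10$, the minimax risk is at least $c\delta^2$. This is Fano's inequality (Tsybakov, 2009, Chapter 2).

**(F2)** A set containing at least half of $\{-1,1\}^D$ has at least $e^{D/8}/2$ elements at mutual Hamming distances at least $D/4$. This follows from greedy selection and Hoeffding's inequality.

**(F3)** For $D_1\times D_2$ matrices with $\|B_i\|\le1$,
$$E\Big\|\sum_{i\le M}G_iB_i\Big\|\le\{2M\log(D_1+D_2)\}^{1/2}$$
(Tropp, 2015, Theorem 4.1.1).

**(F4)** A set $K\subset\mathbb R^M$ has a Euclidean $\delta$-net of log cardinality at most $C\delta^{-2}(E\sup_{x\in K}\sum_iG_ix_i)^2$. This is Sudakov's inequality (Vershynin, 2018, Section 7.4).

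**(F5)** The Fourier coefficients of a periodic $f\in\mathcal H^m(A)$ satisfy $\sum_{\langle j\rangle\ge L}|f_j|^2\le CL^{-2m}$ for $L\ge1$. This follows from Jackson's approximation theorem.

### Proof of Lemma 1

Put $\eta=1/(4\sigma^2)\le1$, $\Delta_i=f_\theta(u_i)-\psi(u_i)$ and $\ell_i=\Delta_i^2-2\Delta_i\{y_i-\psi(u_i)\}$. The function $\ell_i$ differs from the squared error in (3) by a term free of $\theta$. Telescoping and the variational inequality for relative entropy give
$$-\sum_i\log\int e^{-\eta\ell_i}d\pi_i=-\log\int e^{-\eta\sum_i\ell_i}d\pi\le\eta\int\sum_i\ell_i\,d\rho+\mathrm{KL}(\rho\|\pi).$$
By (2), $Ee^{-\eta\ell_i}\le e^{-\eta\Delta_i^2/2}$. Jensen's inequality shows that, given $y_1,\dots,y_{i-1}$, the $i$th term on the left has expectation at least
$$-\log\int e^{-\eta\Delta_i^2/2}d\pi_i\ \ge\ \frac\eta2\Big(\int\Delta_i\,d\pi_i\Big)^2 .$$
The last step uses the concavity of $e^{-\eta x^2/2}$ on $[-1,1]$. Take expectations, use $E\ell_i=\Delta_i^2$, and multiply by $2/\eta$. ∎

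### Proof of Theorem 1

Condition on the first $n$ pairs and on $U_{n+1},\dots,U_{n+N}$. Apply Lemma 1 with
$$\rho=\prod_{i\le n}P_{Z|U=U_i,Y=Y_i},$$
and then remove the conditioning. We have $E\,\mathrm{KL}(\rho\|\pi)=n\kappa(P)$. When $\theta$ is drawn from $\rho$, the records $(U_i,z_i,Y_i)$ form an independent sample from $P$. The expected right side of Lemma 1 is therefore $2NR(\hat\psi,P)+8\sigma^2n\kappa(P)$.

Since $\hat f_i$ is independent of $U_{n+i}$, the expected left side is $\sum_iR(\hat f_i,P)$. By convexity this is at least $NR(\tilde\psi_1,P)$, which proves the first claim. Taking the supremum over $P$ and the infimum over $\hat\psi$ gives the second. For the last, take $n\asymp N^{1/(1+a)}$. ∎

### Proof of Theorem 2

With $\nu$ equal to the law of $Z$, we have $\kappa(P)=I(Z;Y|U)\le\log2$. Also $\psi=Kg$, where $K$ multiplies the $j$th Fourier coefficient by $\lambda_j=Ee^{2\pi ijZ}$, and $|\lambda_j|^2=(1+4\pi^2j^2)^{-\beta}$.

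*Upper bounds.* The variable $Z+U$ is uniform on $\mathbb T$. Hence $n^{-1}\sum_lY_le^{-2\pi ij(Z_l+U_l)}$ is unbiased for $g_j$, with variance at most $1/n$. Multiply it by $\lambda_j$ and keep the frequencies $|j|\le L$. By (F5) and $\beta<1/2$, the risk is at most
$$C(L^{1-2\beta}/n+L^{-2m-2\beta}).$$
Without $Z$, estimating the coefficients of $\psi$ directly gives risk at most $C(L/n+L^{-2m-2\beta})$. Take, respectively,
$$L\asymp n^{1/(2m+1)}\qquad\text{and}\qquad L\asymp n^{1/(2m+2\beta+1)} . \tag{6}$$

*Lower bounds.* Let $\Phi\ne0$ be smooth and supported in $(0,1)$. For a small $c_0>0$ and $\omega$ in a set given by (F2) with $D=L$, put
$$g_\omega(x)=\frac12+c_0L^{-m}\sum_{j=0}^{L-1}\omega_j\Phi'(Lx-j).$$
A difference $h=g_\omega-g_{\omega'}$ with $\omega\ne\omega'$ satisfies $\|h\|\asymp c_0L^{-m}$ and $\|h'\|\le CL\|h\|$. It has a periodic primitive $H$ with $\|H\|\le C\|h\|/L$. Apply Jensen's inequality to the convex function $(1+x)^{-\beta}$, and then Hölder's inequality, to get
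$$(1+C^2L^2)^{-\beta}\|h\|^2\le\|Kh\|^2\le\|H\|^{2\beta}\|h\|^{2-2\beta}.$$
Thus $\|Kh\|^2\asymp c_0^2L^{-2m-2\beta}$.

All Bernoulli means lie in $[1/4,3/4]$. The sample divergence is therefore at most $Cn\|h\|^2$ with $Z$, and at most $Cn\|Kh\|^2$ without it. For the respective choices (6), both are at most $Cc_0^2L$. Fact (F1) gives both lower bounds when $c_0$ is small.

*Range of exponents.* Given $(a,b)$, set
$$\bar m=\frac b{2(1-b)},\qquad\beta=\bar m\Big(\frac1b-\frac1a\Big),\qquad m=\bar m-\beta.$$
By (1), $0\le\beta\le\bar m$. Also $2\beta=1+2\bar m-2\bar m/a<1$, because $a<1$. Substitution gives the exponents $a$ and $b$. ∎

Lemmas 2 and 3 are used to prove Theorem 3. Fix $\vartheta$ and an integer $D\ge2$. Call a function on a unit cube a step function if it is constant on the cells of the grid with mesh $1/D$. For step functions $h=(h_1,\dots,h_T)$ bounded by one, put
$$\Lambda_u(h)=\int\prod_{t=1}^Th_t(z_t,v_{t-1})\,dz,\qquad v_t=\phi_t(z_1,\dots,z_t,u;\vartheta).$$

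**Lemma 2.** *Under Assumption 2(ii), for any $u_1,\dots,u_M$ and any numbers $|w_i|\le1$,*
$$E\sup_h\Big|\sum_{i\le M}G_iw_i\Lambda_{u_i}(h)\Big|\le C(M\log D)^{1/2}.$$

*Proof.* The product of the $h_t$ with odd $t$ is a step function $F(x)$, and the product with even $t$ is a step function $F'(x')$, where
$$x=(z_1,v_2,z_3,v_4,\dots),\qquad x'=(v_1,z_2,v_3,z_4,\dots).$$
Each list has exactly one entry for each $t\le T-1$. For fixed $u$, that entry depends only on $z_1,\dots,z_t$.

Let $z$ be uniform. Given $z_1,\dots,z_{t-1}$, the $t$th entry of either list has density at most $A$. Integrating successively over $z_{T-1},\dots,z_1$ shows that each of $x$ and $x'$ has density at most $A^{T-1}$. By the Cauchy–Schwarz inequality, all square integrable $F$ and $F'$, whether products or not, satisfy
$$\Big|\int F(x)F'(x')\,dz\Big|\le A^{T-1}\|F\|\,\|F'\| .$$
In orthonormal bases of the two spaces of step functions, this bilinear form is a matrix $B_u$. It has at most $D^C$ rows and columns, and $\|B_u\|\le A^{T-1}$.

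The functions $F,F'$ arising from $h$ do not depend on $u$ and have norm at most one. The supremum is therefore at most $\|\sum_iG_iw_iB_{u_i}\|$. Apply (F3). ∎

**Lemma 3.** *Under Assumption 2, for all large $n$ and any $M=n+1$ points, $\Psi$ has an $\epsilon_n/2$-net in the empirical $L^2$ norm that is contained in $\Psi$ and has log cardinality at most $Cn\epsilon_n^2$.*

*Proof.* Replace $\vartheta$ by the nearest point in an $n^{-1/\gamma}$-net of the parameter set. This net has at most $n^C$ points. In each $p_t$, replace $(z,v)$ by the center of its grid cell, with $D=\lceil n^{1/\gamma}\rceil$. These changes alter (5) by at most $C/n$, uniformly in $u$. Now fix one value of $\vartheta$ in the net.

For $f\in\mathcal H^m(A)$ on $[0,1]^d$, define $\Pi_jf$ as follows. On each dyadic cube of side $2^{-j}$, it is the Taylor polynomial of degree $\lceil m\rceil-1$ at the center $s^*$ of the cube. Put $\Pi_{-1}=0$. Then $\|f-\Pi_jf\|_\infty\le C2^{-jm}$. By equivalence of norms on polynomials of bounded degree, $(\Pi_j-\Pi_{j-1})f$ is, on each cube, a polynomial in $2^j(s-s^*)$ with coefficients bounded by $C2^{-jm}$.

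Expand every factor of the modified integral (5) in this way. The integral becomes $\sum_{\mathbf j}\psi_{\mathbf j}$, where $\mathbf j=(j_1,\dots,j_T)$ and, with $|\mathbf j|=\sum_tj_t$,
$$\|\psi_{\mathbf j}\|_\infty\le C2^{-m|\mathbf j|}.$$
Choose $J$ with $2^J\asymp n^{1/(2m+d)}$. Discarding the terms with $|\mathbf j|>J$ costs at most $CJ^{T-1}2^{-mJ}$. The total approximation error so far is $o(\epsilon_n)$.

For a given $\mathbf j$, group the design points according to the dyadic cubes, of sides $2^{-j_1},\dots,2^{-j_T}$, that contain $s_1,\dots,s_T$. There are at most $2^{d|\mathbf j|}$ groups. Within a group, $\psi_{\mathbf j}(u)$ is a sum of a bounded number of terms of the form
$$C2^{-m|\mathbf j|}\,w(u)\,\Lambda_u(h).$$
Here $w$ is a product of monomials. It is bounded by one and does not depend on the $p_t$. Apply Lemma 2 within each group, and sum over groups by the Cauchy–Schwarz inequality:
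$$E\sup_{p_1,\dots,p_T}\sum_iG_i\psi_{\mathbf j}(u_i)\le C2^{(d/2-m)|\mathbf j|}(M\log n)^{1/2}.$$

Sum this over the at most $(J+1)^T$ retained values of $\mathbf j$. Apply (F4) with $\delta=\epsilon_nM^{1/2}/8$, and take the union over $\vartheta$. For large $n$, this covers $\Psi$ at radius $\epsilon_n/4$ with log cardinality at most
$$C(\log n)^{2T+1}\,2^{J\max(d-2m,0)}\,\epsilon_n^{-2}+C\log n .$$
Since
$$2^{J\max(d-2m,0)}\le Cn\max\{n^{-4m/(2m+d)},n^{-1}\}\le Cn\epsilon_n^4(\log n)^{-4T},$$
this is at most $Cn\epsilon_n^2$. Moving the centers into $\Psi$ at most doubles the radius. ∎

### Proof of Theorem 3

(i) By the Arzelà–Ascoli theorem and Assumption 2(iii), $\Psi$ is separable in the supremum norm. We select nets from a countable dense subset and break ties by a fixed enumeration. This makes the selection measurable and symmetric. Lemma 3 bounds the size of the selected net.

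Let $(U_{n+1},Y_{n+1})$ be the future pair. Exchanging pairs $i$ and $n+1$ changes neither the net nor $\hat f_i$. Together with convexity, this gives
$$R(\tilde\psi_2,P)\le\frac1{n+1}\sum_{i=1}^{n+1}E\{\hat f_i(U_i)-\psi(U_i)\}^2 .$$
Condition on all the $U_i$. Apply Lemma 1 with $\rho$ concentrated at a net element nearest to $\psi$. The result is at most $2\epsilon_n^2+C\epsilon_n^2$. Small values of $n$ are absorbed into $C$.

(ii) Take $Y$ Bernoulli. The usual construction (Stone, 1982) gives $\exp(cL^d)$ perturbations $f$ of the constant $1/2$ on $[0,1]^d$. They have Hölder norm $O(c_0)$ after centering, and mutual $L^2$ distances of order $c_0L^{-m}$.

In the first case, set $p_t=1$ for $t<T$ and $p_T=f(s)$.

In the second case, let $p_2$ be the first coordinate of $v$. By Assumption 2(ii), this coordinate has a nonzero coefficient on some coordinate $z^{(l)}$ of $z_1$. Set
$$p_1=1+\{f(s)-1/2\}(z^{(l)}-1/2).$$

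In both cases, $\psi$ is a fixed function plus a fixed nonzero multiple of $f$. The divergence per complete record is at most $C\|f-f'\|^2$. Apply (F1) with $L\asymp n^{1/(2m+d)}$ and $c_0$ small. The final claim follows from (i). ∎

The next lemma is used to prove Theorem 4. Put
$$\zeta_k=\frac{2d+2kr}{2m+k(2m+r)},\qquad\text{so that}\qquad a_k=\frac2{2+\zeta_k}.$$
The number $\zeta_k$ is a weighted average of $\zeta_0=d/m$ and $2r/(2m+r)<2$. The weight on the latter increases with $k$. This proves the last two sentences of Theorem 4.

For $\ell\ge0$, let $\mathcal Q_\ell$ consist of the functions on $(\mathbb T^r)^\ell\times(\mathbb T^d)^{\ell+1}$ whose Fourier coefficients have the form
$$\prod_{t=1}^{\ell+1}c_t(\xi_{t-1},\xi_t,j_t),\qquad\xi_0=\xi_{\ell+1}=0,$$
where each array satisfies, for a fixed $C$,
$$\sum_{\langle\xi,\xi',j\rangle\ge L}|c_t(\xi,\xi',j)|^2\le CL^{-2m},\qquad L\ge1 . \tag{7}$$

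**Lemma 4.** *Let $k=\min(\ell,2)$ and $\zeta=\max(\zeta_0,\zeta_k)$. For small $\epsilon$, the class $\mathcal Q_\ell$ has an $L^2$ net of squared radius $C\epsilon^2\log(1/\epsilon)$ and log cardinality at most $C\epsilon^{-\zeta}\log^4(1/\epsilon)$.*

*Proof.* Let $\alpha_t(\xi)^2$ be the sum of $\prod_{i<t}|c_i|^2$ over its indices, subject to $\xi_{t-1}=\xi$. Define $\alpha_t'(\xi')^2$ in the same way from $\prod_{i>t}|c_i|^2$, subject to $\xi_t=\xi'$. At the two ends, these are indicators of zero. Apply (7) to the factor adjacent to $t$, and bound the other factors by their total sums of squares. This gives
$$\sum_{\langle\xi\rangle\ge X}\alpha_t(\xi)^2\le CX^{-2m},\qquad\sum_{\langle\xi'\rangle\ge X}\alpha_t'(\xi')^2\le CX^{-2m}. \tag{8}$$

Retain the entry $c_t(\xi,\xi',j)$ if
$$\alpha_t(\xi)\alpha_t'(\xi')\ge\epsilon\langle\xi,\xi',j\rangle^m,$$
and replace it by zero otherwise. A Fourier coefficient is either unchanged or set to zero, and the latter requires one of its factors to be dropped. The squared error is therefore at most
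$$\sum_t\sum_{\xi,\xi',j}|c_t(\xi,\xi',j)|^2\min\{C,\epsilon^2\langle\xi,\xi',j\rangle^{2m}\}\le C\epsilon^2\log(1/\epsilon),$$
where we summed (7) over dyadic shells.

We next count the retained entries. Let $X,X',L$ be powers of two, and consider entries with
$$\langle\xi\rangle\in[X,2X),\qquad\langle\xi'\rangle\in[X',2X'),\qquad\langle\xi,\xi',j\rangle\in[L,2L).$$
Retention forces $L\le C\epsilon^{-1/m}$. At most $k$ of the two indices $\xi,\xi'$ are free, so $x=XX'$ lies in $[1,L^k]$. There are at most $Cx^r$ pairs $(\xi,\xi')$ in this range. By (8) and Markov's inequality, at most $C\epsilon^{-2}(xL)^{-2m}$ of them have a retained entry. The count is thus at most
$$CL^d\min\{x^r,\ \epsilon^{-2}(xL)^{-2m}\}. \tag{9}$$

If $\zeta>2$, then $\zeta=d/m$, and (9) is at most $C\epsilon^{-2}L^{d-2m}\le C\epsilon^{-\zeta}$.

If $\zeta\le2$, bound the minimum by the geometric mean with weights $1-\zeta/2$ and $\zeta/2$. Then (9) is at most
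$$C\epsilon^{-\zeta}\cdot L^{d-m\zeta}\,x^{r(1-\zeta/2)-m\zeta}.$$
The second factor is monotone in $x$. It is at most one at $x=1$ because $\zeta\ge\zeta_0$, and at $x=L^k$ because $\zeta\ge\zeta_k$.

Summing over $X,X',L$, at most $C\epsilon^{-\zeta}\log^3(1/\epsilon)$ entries are retained. Each has at most $\epsilon^{-C}$ possible positions. The map from arrays to functions is multilinear, and the norm of the function is at most the product of the $\ell^2$ norms of the arrays. Rounding the retained values to a sufficiently high fixed power of $\epsilon$ therefore adds error at most $\epsilon$. Counting positions and rounded values proves the lemma. ∎

### Proof of Theorem 4

*Upper bound.* Write $\mathrm e(x)=\exp(2\pi ix)$. The change of variables from $(W_t,Z_t)$ to $(V_t,Z_t)$ preserves Lebesgue measure. Hence the triples $(V_{t-1},S_t,Z_t)$, $1\le t\le T$, are independent, and each $(V_{t-1},S_t)$ is uniform. Here $V_0$ is absent and $Z_T=Y$. Define
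$$c_t(\xi,\xi',j)=E\{\mathrm e(-\xi\cdot V_{t-1})\,\mathrm e(\xi'\cdot Z_t)\,\mathrm e(-j\cdot S_t)\}.$$
At time 0 only $\xi=0$ is allowed. At time $T$ only $\xi'=0$ is allowed, and $\mathrm e(\xi'\cdot Z_T)$ is read as $Y$. These are the Fourier coefficients of $p_t$, so (7) follows from (F5).

List $O\cup\{0,T\}$ as $0=t_0<\dots<t_B=T$. Let $U^{(l)}$ consist of the $W_t$ with $t_{l-1}<t<t_l$ and the $S_t$ with $t_{l-1}<t\le t_l$. Put
$$q_l^{\xi,\xi'}(U^{(l)})=E\{\mathrm e(-\xi\cdot V_{t_{l-1}})\,\mathrm e(\xi'\cdot Z_{t_l})\mid U^{(l)}\}.$$
This is the regression function of an observed response of modulus at most one. Since $W_t=V_t-Z_t$, independence of the triples shows that its Fourier coefficients are
$$\prod_{t_{l-1}<t\le t_l}c_t(\xi_{t-1},\xi_t,j_t),\qquad\xi_{t_{l-1}}=\xi,\quad\xi_{t_l}=\xi' . \tag{10}$$
In the same way, the coefficients of $\psi$ are the products over all $t=1,\dots,T$. Fixing an index preserves (7), so $q_l^{\xi,\xi'}\in\mathcal Q_\ell$ with $\ell=t_l-t_{l-1}-1$.

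Let $\zeta=\max\{\zeta_0,\zeta_{k(O)}\}$ and $\epsilon=n^{-1/(2+\zeta)}$. For $\langle\xi,\xi'\rangle\le n^{1/m}$, estimate the real and imaginary parts of $q_l^{\xi,\xi'}$ by least squares over the net of Lemma 4, truncated to $[-1,1]$. For a bounded response with regression function $q$ and a finite bounded class $\mathcal N$, Bernstein's inequality gives
$$\|\hat q-q\|^2\le C\Big\{\min_{f\in\mathcal N}\|f-q\|^2+\frac{\log(2|\mathcal N|/\delta)}n\Big\}$$
with probability at least $1-\delta$. For the remaining $(\xi,\xi')$, use the estimate zero, whose error is at most $C/n$ by (7). A union bound shows that, with probability at least $1-1/n$, all squared errors are at most
$$\delta_n^2=Cn^{-a}(\log n)^4.$$

Fix a countable subset of the model that is dense in the supremum norm of the $p_t$. Select its first member whose functions $\tilde q_l^{\xi,\xi'}$ are all within $2\delta_n$ of these estimates, and report its regression function. If there is no such member, report $1/2$.

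On the event above such a member exists, and $\|\tilde q_l^{\xi,\xi'}-q_l^{\xi,\xi'}\|\le3\delta_n$ for all $l,\xi,\xi'$. Replace the true transitions by the selected ones, one block at a time. By (10) and Parseval's identity, each replacement changes the regression function in squared norm by
$$\sum_{\xi,\xi'}\alpha(\xi)^2\alpha'(\xi')^2\,\|\tilde q_l^{\xi,\xi'}-q_l^{\xi,\xi'}\|^2\le C\delta_n^2 .$$
Here $\alpha$ and $\alpha'$ are formed, as in Lemma 4, from the transitions before and after the block. Their sums of squares are bounded by (8). The complementary event contributes at most $1/n$ to the risk. This proves the upper bound.

*Lower bound.* The submodel with $p_t=1$ for $t<T$ and $p_T=f(S_T)$ gives the bound $cn^{-a_0}$, as in Theorem 3. For $d=0$ this is the bound for a Bernoulli mean.

Now let $k=k(O)\in\{1,2\}$. Choose $t\le T$ so that visits $t-k,\dots,t-1$ are unrecorded. Put
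$$L=\big\lceil n^{1/\{2(k+1)m+2kr+d\}}\big\rceil,\qquad D=L^{kr+d},\qquad I=\{L,\dots,2L-1\}.$$
For sign vectors $\omega$ and $\omega^0$, define
$$F_\omega(x)=D^{-1/2}\sum_{\lambda\in I^{kr+d}}\omega_\lambda\cos(2\pi\lambda\cdot x),\qquad H(z)=L^{-r/2}\sum_{\xi\in I^r}\omega^0_\xi\cos(2\pi\xi\cdot z).$$
By the Salem–Zygmund inequality (Kahane, 1985, Chapter 6), at least half of the sign vectors give such a polynomial supremum norm at most $C(\log L)^{1/2}$. Fix one such $\omega^0$, and apply (F2) to the set of such $\omega$. By Bernstein's inequality for trigonometric polynomials, the Hölder norms of order $m$ are at most $CL^m(\log L)^{1/2}$. Set $\tau=c_0L^{-m}(\log L)^{-1/2}$.

Let $h(z)$ be the cosine of $2\pi$ times the first coordinate of $z$. At the last visit, recode the outcome as $z=2Y-1$, take $h(z)=z$, and write its density relative to the uniform law on $\{-1,1\}$. Choose the transition densities as follows.

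- Before visit $t-k$, they equal $1$.
- At visit $t-k$, the density is $1+\tau H(z)$.
- If $k=1$, the density at visit $t$ is $1+\tau F_\omega(v,s)h(z)$.
- If $k=2$, the densities at visits $t-1$ and $t$ are $1+\tau F_\omega(v,z,s)$ and $1+\tau H(v)h(z)$.
- After visit $t$, they equal $1+c_0h(v)h(z)$.

For small $c_0$ these define members of the model.

Integrate out the $k$ unrecorded visits. Both $H$ and $F_\omega$ have mean zero in each of their $r$-dimensional arguments. Thus only the constant term and the product of all $k+1$ perturbations survive. Given $U$ and the visits before $t-k$, the variable $Z_t$ therefore has density $1+f_\omega(U)h(z)$, where
$$f_\omega=\tau^2\int H(z)F_\omega(z+W_{t-1},S_t)\,dz\qquad(k=1),$$
$$f_\omega=\tau^3\iint H(z)F_\omega(z+W_{t-2},z',S_{t-1})H(z'+W_{t-1})\,dz\,dz'\qquad(k=2).$$
Each integration against $H$ multiplies the amplitude of each cosine by $\pm L^{-r/2}/2$, and the resulting cosines remain orthogonal. Hence, for distinct members of the packing,
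$$\|f_\omega-f_{\omega'}\|^2\asymp\tau^{2k+2}L^{-kr}\asymp n^{-a_k}(\log n)^{-(k+1)} .$$

Using $\int h(z)h(z+w)\,dz=h(w)/2$ at each later visit gives
$$\psi_\omega=\frac12+c_1f_\omega\prod_{i=t}^{T-1}h(W_i)$$
for a constant $c_1>0$. These $W_i$ are independent of the arguments of $f_\omega$, so $\|\psi_\omega-\psi_{\omega'}\|\asymp\|f_\omega-f_{\omega'}\|$.

Finally, reveal every visit other than these $k$, which can only increase the divergences. The only factor of the likelihood that depends on $\omega$ is then $1+f_\omega(U)h(Z_t)$. The divergence between samples is at most
$$Cn\|f_\omega-f_{\omega'}\|^2\le CD(\log L)^{-(k+1)}=o(D).$$
Fact (F1) gives $R_n^O\ge cn^{-a_k}(\log n)^{-(k+1)}$, which completes the proof. ∎
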